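# Reducing Variance with Communication Can Slow Multi-agent Reinforcement Learning by a Factor of the Team Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning, messages from teammates allow each agent to subtract a baseline that lowers the variance of its policy gradient. Zhu, Dastani and Wang derived the optimal message-dependent baseline and proved that it never increases variance. We show that this guarantee cannot be strengthened to a guarantee on learning, and we determine the worst-case loss. We construct an $N$-agent task in which every bounded baseline that removes a fixed amount of variance makes gradient ascent unreliable until $\Omega(N)$ episodes are used. For the optimal baseline we prove an $\Omega(N)$ bound for every optimizer, with or without KL regularization. In contrast, a baseline-free learner follows the return of exact gradient ascent, in every task with bounded returns, using a number of episodes independent of $N$. At fixed horizon, training time and accuracy, the worst-case slowdown is $\Theta(N)$.

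## 1 Introduction

When agents learn from a shared reward, the exploration of each agent adds noise to the policy gradients of the others [2, 3]. The usual remedy is a baseline that depends on the teammates' actions [3, 4, 5]. Zhu, Dastani and Wang [1] bring this remedy to decentralized training, in the setting of Decentralized Communicating Critics and Decentralized Actors (DCCDA). They derive the variance-minimizing baseline among functions of an agent's history and received messages. They also report that this baseline affects learning performance, and they add a KL regularizer in response.

Their result is optimal for the variance of each agent. The natural next step is a guarantee that the team needs fewer episodes, or at least not many more. The standard analysis of stochastic gradient ascent suggests such a guarantee, because its bounds improve as the variance falls.

We prove that there is no such guarantee. The expected return is affine in each agent's decision rule, so noise that is spread evenly over a large team mostly cancels. A message-dependent baseline can replace this noise with a smaller noise that moves all agents in the same direction. We obtain three results.

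1. **Every variance-reducing baseline can be harmful** (Theorem 1). In one task, any bounded baseline that lowers the average variance by $\delta$ raises the largest eigenvalue of the joint gradient covariance from at most $1/2$ to $\Omega(\delta^2N)$. Gradient ascent then needs $\Omega(N)$ episodes to be reliable.
2. **No optimizer repairs the optimal baseline** (Theorem 2). There are tasks in which it reduces every agent's variance by a factor $R$, yet any learner using it needs $\Omega(N/R)$ episodes. Without a baseline, one episode suffices.
3. **The factor $N$ is tight** (Theorem 3). In every Dec-POMDP, $O(N)$ episodes suffice with a baseline. Without one, a multiplicative update needs only $O(1)$ episodes, although its total gradient variance can be of order $N$.

## 2 Related Works

**Variance Reduction in Multi-agent Learning.** Optimal baselines are classical [6]. Baselines that depend on the other agents' actions were developed by Foerster et al. [4], Wu et al. [5] and Kuba et al. [3], and were extended to messages in [1]. Growth of the variance with $N$ is commonly taken to mean that larger teams need more samples [7]. Zhao et al. [8] show that coordinate-wise optimal control variates can have suboptimal variance when parameters are shared. In our tasks no parameters are shared, and the total variance does decrease.

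**Baselines and Learning Dynamics.** The closest work to our lower bounds is by Chung et al. [9]. They show that the minimum-variance baseline can drive natural policy gradient to a suboptimal arm of a bandit. Liu et al. [10] show that it can be slower than the value baseline over a finite horizon. Suh et al. [11] show that differentiating through a simulator can be worse than using function values, because of bias or large variance. Our bounds concern unbiased estimators of smaller variance, and they give the tight dependence on the team size. Theorem 2 also holds for all optimizers. We know of no earlier bound of this kind.

**Dimension-free Guarantees.** Cen et al. [12] obtain an iteration complexity independent of $N$ in identical-interest games, given exact marginal utilities. Malladi et al. [13] obtain dimension-free rates from function values under an effective-rank assumption on the Hessian. For a fixed game, convergence of reinforcement rules to a differential equation is classical [14]. Theorem 3 uses one sampled episode per update, makes no rank assumption, and is uniform in $N$. The idea of controlling sampling noise through the orthogonal expansion of a multilinear objective appears in Livnat et al. [15]. We combine it with a shrinking family of norms, a device from abstract Cauchy–Kovalevskaya theorems [16].

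## 3 Preliminaries

### 3.1 Multi-Agent Reinforcement Learning

A *task* is a finite Dec-POMDP with $N$ agents and horizon $H$. We absorb discounting into the shared rewards and assume $\sum_t|r_t|\le1$. Agent $i$ has a tabular softmax policy $\pi_i(\cdot|h_i)$ with logits $\theta_i$. The expected return is $J(\pi)$, and $Q(\boldsymbol h,\boldsymbol a)$ is the on-policy joint critic.

A *slot* $u=(t,i)$ is the decision of agent $i$ at step $t$. Its table $\pi_u$ has one row for each history at that step. Its score $s_u=\nabla_\theta\log\pi_i(a_i|h_i)$ equals $e_{a_i}-\pi_i(\cdot|h_i)$ in the visited row and zero elsewhere. Norms are Euclidean. The variance of a vector is the trace of its covariance matrix, and $\lambda_{\max}$ is the largest eigenvalue of that matrix.

Our lower bounds use *binary tasks*. These have $H=1$ and $N$ agents, who observe nothing and choose $x_i\in\{\pm1\}$. A random state $\omega$ is seen by one further teammate, who has a single action and only sends messages. We write $X=\sum_ix_i$ and $\mu_i=\mathbb E x_i$.

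### 3.2 Policy Gradients under Different Settings

As in the theory of [1], critics are exact. We use its idealistic communication setting, in which messages can be decoded into the senders' histories and actions. The communicating critic then equals $Q(\boldsymbol h,\boldsymbol a)$.

**Policy gradients without a baseline.** The estimator $\hat g_0$ has component $G_ts_u$ in slot $u=(t,i)$. Here $G_t$ is either $Q(\boldsymbol h_t,\boldsymbol a_t)$ or the sampled return from step $t$. The second choice is REINFORCE [17], which needs neither a critic nor communication. Our results hold for both choices.

**Policy gradients with a message-dependent baseline.** The estimator $\hat g_b$ has component $(Q(\boldsymbol h_t,\boldsymbol a_t)-b_i)s_u$. A *baseline* $b_i\in[-1,1]$ may be any function of the joint history, the teammates' actions, earlier episodes and independent randomness. This covers baselines computed from learned, compressed or noisy messages $m_j\sim f^{msg}(\cdot|h_j,a_j)$. All these estimators have mean $\nabla_\theta J$. The optimal baseline of [1] is
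$$b_i^*=\mathbb E_{a_i}\big[Q\|s_u\|^2\big]\big/\mathbb E_{a_i}\big[\|s_u\|^2\big],$$
and we call its estimator $\hat g_{OB}$. The regularizer of [1] is the KL divergence from $\pi_i$ to a softmax of the critic's values over agent $i$'s actions.

**Policy updates.** Each update uses one episode. Let $F(p)=\mathrm{diag}(p)-pp^\top$ be the softmax Jacobian, applied row by row. We consider two updates that agree to first order:
$$\text{logit step: }\theta\leftarrow\theta+\eta\hat g,\qquad\text{multiplicative step: }\pi\leftarrow\pi+\eta F(\pi)\hat g.$$
The second multiplies $\pi(a)$ by $1+\eta(\hat g(a)-\langle\pi,\hat g\rangle)$ in each row, and gives a valid policy for $\eta\le1/8$.

We fix a training time $\tau$, run $T$ episodes with $\eta=\tau/T$, and denote the iterates by $\pi^0,\dots,\pi^T$. The benchmark is the exact gradient flow $\dot\theta=\nabla_\theta J$ from the same initial policy. Its policy at time $\tau$ is $\bar\pi(\tau)$.

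## 4 Methods

We first show how baselines change the covariance between agents. We then give a lower bound for all optimizers, followed by the matching upper bounds.

### 4.1 Variance Analysis

When $H=1$, the baseline-free noise is small in every direction. For any unit vector $w$,
$$\mathrm{Var}\langle w,\hat g_0\rangle\le\mathbb E\langle w,s\rangle^2\le1/2.$$
Thus $\lambda_{\max}(\hat g_0)\le1/2$ for every team size.

We say that a baseline *removes $\delta$* at a policy if, conditionally on earlier episodes,
$$\frac1N\sum_i\big[\mathrm{Var}(\hat g_0^i)-\mathrm{Var}(\hat g_b^i)\big]\ge\delta.$$

**Theorem 1.** *Let $0<\delta\le1/10$, $\gamma=\delta/8$ and $N\ge16/\delta^2$. Call a policy near-uniform if $|\mu_i|\le\gamma$ for all $i$. There is a binary task, in which $J$ has range $[-\gamma,\gamma]$, with the following properties.*

*(a) At every near-uniform policy the optimal baseline removes $\delta$, and every baseline that removes $\delta$ satisfies*
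$$\lambda_{\max}(\hat g_b)\ge\delta^2N/16.$$
*Some baseline that removes $\delta$ satisfies $\lambda_{\max}(\hat g_b)\le1+100\delta^2N$.*

*(b) For each $\tau>0$ there are $c,C>0$, depending only on $\delta$ and $\tau$, such that the following holds. Train from the uniform policy with either step and any baseline that removes $\delta$ at near-uniform policies. If $C\le T\le cN$, then*
$$\Pr\big[J(\pi^T)\le-0.98\gamma\big]\ge c,\qquad\text{whereas }J(\bar\pi(\tau))\ge0.$$

**Proof Sketch** (full proof in Appendix A.1). The reward contains a cosine of $X$ with a random phase. To reduce variance, a baseline must correlate with this cosine. The sum of all agents' updates then correlates with the corresponding sine. As a result, the whole team performs one common random walk that overwhelms the gradient.

With constant probability, therefore, training ends at nearly the worst policy. This holds however the messages used by the baseline are designed.

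### 4.2 The Optimal Baseline and Regularized Policies

The algorithms of [1] use adaptive optimizers, repeated updates on stored episodes, and the KL term. The following class covers all three.

A *difference learner* for a binary task chooses each joint policy as an arbitrary randomized function of its earlier observations. In each episode it observes the joint action $x$ and the $N$ differences
$$Q(\omega,x\text{ with }x_i\text{ flipped})-Q(\omega,x).$$
It may be centralized, and it outputs a policy after $T$ episodes. The estimator $\hat g_{OB}$, the KL term and the counterfactual advantage of [4] depend on the critic only through these differences (Appendix A). Any optimizer driven by them is a difference learner.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $1\le R\le cN$, there are two binary tasks with the following properties.*

*(a) For every acting agent $i$, $\mathrm{Var}(\hat g^i_0)\ge0.4$ at the uniform policy, and $\mathrm{Var}(\hat g^i_{OB})\le1/(200R)$ at every policy.*

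*(b) For every difference learner using $T$ episodes, the output satisfies $\mathbb EJ\le C\sqrt{RT/N}$ in at least one of the two tasks.*

*(c) In both tasks, one baseline-free logit step with $\eta=20$ from the uniform policy gives $\mathbb EJ\ge0.8$. The gradient flow from the uniform policy satisfies $J(\bar\pi(\tau))\ge\min\{1/2,c\tau\}$.*

**Proof Sketch** (full proof in Appendix A.2). The reward is a ramp in $X$ of width about $\sqrt N$, plus small independent noise at each value of $X$. The ramp rises in one task and falls in the other. A single reward usually reveals its direction. The differences reveal only a slope of order $N^{-1/2}$, in noise of order $R^{-1/2}$ that is shared by all agents taking the same action. Le Cam's two-point method [18] gives the bound.

### 4.3 Matching Upper Bounds

Without a baseline, the learned policy can lie at distance of order $\sqrt{N/T}$ from the gradient flow. The next theorem shows that its return is close to that of the flow all the same.

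**Theorem 3.** *Consider any task of horizon at most $H$ and any initial policy whose probabilities are at least $\kappa>0$. There is $C=C(\tau,\kappa,H)$ such that, for $T\ge C$,*
$$\mathbb E\big(J(\pi^T)-J(\bar\pi(\tau))\big)^2\le
\begin{cases}
C/T&\text{for }\hat g_0\text{ with the multiplicative step},\\
C/T+CN/T^2&\text{for }\hat g_0\text{ with the logit step},\\
C(1+V)/T&\text{for }\hat g_b\text{ with either step}.
\end{cases}$$
*Here $V$ is any bound on the conditional variance of $\hat g_b$ throughout training. One may always take $V=8NH$.*

**Proof Sketch** (full proof in Appendix B.1). We compare all mixed derivatives of $J$ at the learned policy with those on the flow. Without a baseline, all agents multiply their scores by the same number $G_t$. Products of distinct scores are orthogonal in the required sense, so each order of the Taylor expansion has a bound independent of $N$. A norm whose weights shrink during training controls all orders together. The third bound is the standard estimate for a stochastic Euler scheme.

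In Theorem 2 we have $V=O(N/R)$, so its $\Omega(N/R)$ bound is tight for every $R$.

To summarize the worst case, let $T^*(N)$ be the least $T_0$ such that every $T\ge T_0$ guarantees
$$\Pr\big[J(\pi^T)\ge J(\bar\pi(\tau))-\varepsilon\big]\ge1-\varepsilon$$
for all tasks with at most $N$ agents and all initial policies allowed in Theorem 3.

**Corollary 1.** *Fix $\tau>0$, $H\ge1$, $0<\kappa\le(1+e^{2\tau+1})^{-1}$ and a sufficiently small $\varepsilon>0$. As $N\to\infty$, the order of $T^*(N)$ is as follows.*

| | Multiplicative step | Logit step |
|---|---|---|
| No baseline | $\Theta(1)$ | $\Theta(\sqrt N)$ |
| Optimal message-dependent baseline | $\Theta(N)$ | $\Theta(N)$ |

**Proof Sketch** (full proof in Appendix C). Theorems 2 and 3 give everything except the $\Omega(\sqrt N)$ bound. That bound comes from the curvature of the softmax, which can push all agents in the same direction.

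## 5 A Worked Example

A weaker form of the slowdown already appears in majority voting. Let $N$ be odd, let the reward be $\mathrm{sign}(X)$, and start from the uniform policy. Put $\rho=\Pr[X-x_i=0]=\Theta(N^{-1/2})$. By Equation (1) in Appendix A,
$$\mathrm{Var}(\hat g_0^i)=\frac{1-\rho^2}2,\qquad\mathrm{Var}(\hat g_{OB}^i)=\frac{\rho(1-\rho)}2.$$

Unless $|X|=1$, no single agent can change the outcome. In that case both $\hat g_{OB}$ and the KL gradient vanish. Since $\Pr[|X|=1]\le2\rho$, the first nonzero update takes at least $1/(2\rho)$ episodes in expectation, whatever the step size.

Without a baseline, one large logit step makes every agent repeat its action after a win and reverse it after a loss. The return is then arbitrarily close to $1$. For $N=1001$, the optimal baseline reduces the variance about $41$-fold and delays the first update to about the twentieth episode on average.

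## 6 Conclusions

The variance guarantee for message-dependent baselines does not extend to the number of episodes. At fixed training time and accuracy, the optimal baseline can cost a factor of order $N$, and this order is tight. The loss comes from covariance between agents, which the per-agent variance does not measure.

These are worst-case results for tabular actors and exact critics. They do not say that baselines are harmful in typical benchmarks. Theorem 2 does not cover critics that smooth over states, or learners that resample teammates' actions in a stored state. The constant in Theorem 3 is doubly exponential in $\tau$, so that theorem is not informative when the training time must grow with $N$. It remains open whether this dependence can be made polynomial, and whether the logit step needs only $O(1)$ episodes when started from the uniform policy.

## Appendix

We use the following notation and elementary facts.

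- The positive constants $c$ and $C$ may change from line to line. They depend only on the parameters allowed in the statement being proved.
- We write $\varpi=3.14159\ldots$, since $\pi$ denotes policies.
- We have $0\preceq F(p)\preceq I/2$, because $w^\top F(p)w\le(\max w-\min w)^2/4\le\|w\|^2/2$.
- Slots are ordered by step and then by agent. In this order the scores are martingale differences with conditional covariance at most $I/2$.
- If $G$ is the total return, then $\nabla_\theta J=\mathbb E[G\sum_us_u]$. Hence $\|\nabla_\theta J\|^2\le1/2$.

## A Proofs of the Lower Bounds

In a binary task, put $y_i=x_i-\mu_i$, $v_i=1-\mu_i^2$ and $p_i=(1+\mu_i)/2$. Then $s_i=\frac12y_i(1,-1)$, and
$$\mathbb Ey_i^2=\mathbb E[x_iy_i]=v_i,\qquad\mathbb E[x_iy_i^2]=-\mu_iv_i.$$
Let $Q_i^\pm$ be the critic's value with $x_i$ set to $\pm1$. Substituting into the definition of the optimal baseline gives
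$$b_i^*=\frac{\mathbb E_{x_i}[Qy_i^2]}{v_i}=(1-p_i)Q_i^++p_iQ_i^-,\qquad\hat g_{OB}^i=p_i(1-p_i)(Q_i^+-Q_i^-)(1,-1).\tag{1}$$
The counterfactual advantage is $y_i(Q_i^+-Q_i^-)/2$. A softmax of $(Q_i^+,Q_i^-)$ also depends only on $Q_i^+-Q_i^-$. This proves the claim about difference learners in Section 4.2.

Any baseline $b_i$ is independent of $x_i$ and leaves the mean unchanged, so
$$\mathrm{Var}(\hat g_0^i)-\mathrm{Var}(\hat g_b^i)=\tfrac12v_i\,\mathbb E[2b_ib_i^*-b_i^2].\tag{2}$$

The multiplicative step changes $\mu_i$ by $\frac\eta2v_i(Q-b_i)y_i$. For the logit step, write $\mu_i=\tanh(\vartheta_i/2)$, where $\vartheta_i$ is the difference of the two logits. This step changes $\vartheta_i$ by $\eta(Q-b_i)y_i$, and
$$\frac{d\mu_i}{d\vartheta_i}=\frac{v_i}2,\qquad\frac{d^2\mu_i}{d\vartheta_i^2}=-\frac{\mu_iv_i}2.\tag{3}$$
Consequently, either step changes each $\mu_i$ by at most $2\eta$. It changes $\nu=\sum_i\mu_i$ by $\eta Y/2$, up to an error of at most $4\eta^2N$, where
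$$Y=\sum_iv_i(Q-b_i)y_i.$$
The baseline-free version $Y_0=Q\sum_iv_iy_i$ satisfies $\mathbb EY_0^2\le N$ and $\mathbb EY=\mathbb EY_0$. In particular, $|\mathbb EY|\le\sqrt N$ at every policy.

### A.1 Proof of Theorem 1

Let $\omega$ be uniform on $\{0,1,2,3\}$. With $\mathrm{sign}(0)=0$, define the reward by
$$\phi=\frac\varpi4(X+2\omega),\qquad Q=(1-\gamma)\cos\phi+\gamma\,\mathrm{sign}(X).$$
Averaging over $\omega$ gives $J=\gamma\,\mathbb E\,\mathrm{sign}(X)$. This has range $[-\gamma,\gamma]$ and is zero at the uniform policy. Since $J$ does not decrease along the flow, $J(\bar\pi(\tau))\ge0$.

*Part (a).* Put $\phi_i=\phi-\varpi x_i/4$, which does not depend on $x_i$. Then
$$\cos\phi=\frac{\cos\phi_i-x_i\sin\phi_i}{\sqrt2},\qquad\sin\phi=\frac{\sin\phi_i+x_i\cos\phi_i}{\sqrt2}.$$
Since $|Q-\cos\phi|\le2\gamma$ and $|\mu_i|\le\gamma$, Equation (1) gives
$$\big|b_i^*-\cos\phi_i/\sqrt2\big|\le3\gamma.\tag{4}$$
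We have $\mathbb E\cos^2\phi_i=1/2$ and $\gamma\le1/80$. By (2), the optimal baseline therefore removes at least
$$\tfrac12(1-\gamma^2)(\tfrac12-3\gamma)^2>\tfrac1{10}.$$

Now let $b$ be any baseline that removes $\delta$, and set
$$B_i=\mathbb E[b_iy_i\sin\phi]=v_i\,\mathbb E[b_i\cos\phi_i]/\sqrt2.$$
By (2) and (4), agent $i$'s variance falls by at most $B_i+3\gamma\le v_iB_i+4\gamma$. Hence $\sum_iv_iB_i\ge\delta N/2$, and
$$\mathbb E[Y\sin\phi]=\mathbb E[Y_0\sin\phi]-\sum_iv_iB_i\le\sqrt N-\delta N/2\le-\delta N/4.$$
The variable $\sin\phi$ has mean $0$ and variance $1/2$. The Cauchy–Schwarz inequality thus yields
$$\mathrm{Var}(Y)\ge\delta^2N^2/8.\tag{5}$$
Moreover, $Y$ is the inner product of $\hat g_b$ with the vector $(v_i,-v_i)_{i\le N}$, whose squared norm is at most $2N$. So $\lambda_{\max}(\hat g_b)\ge\delta^2N/16$.

For the upper bound, take $b=\beta b^*$ with $\beta=10\delta\le1$. By (2), it removes at least $(2\beta-\beta^2)/10\ge\delta$. Its estimator is $(1-\beta)\hat g_0+\beta\hat g_{OB}$, and $\|\hat g_{OB}\|^2\le N/2$ by (1). Therefore
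$$\lambda_{\max}(\hat g_b)\le\big(\sqrt{1/2}+\beta\sqrt{N/2}\big)^2\le1+100\delta^2N.$$

*Part (b).* Let $Y^n$ be the value of $Y$ in episode $n$, and let
$$M=\sum_{n<T}\big(Y^n-\mathbb E[Y^n\mid\text{earlier episodes}]\big).$$
The policy $\pi^n$ is near-uniform whenever $2\eta n\le\gamma$. This holds for at least $T\min\{1,\gamma/(2\tau)\}$ episodes, so (5) gives $\mathbb EM^2\ge cN^2T$. The increments of $M$ are bounded by $8N$, so Azuma's inequality gives $\mathbb EM^4\le CN^4T^2$.

Since $\mathbb EM=0$, Hölder's inequality implies
$$\mathbb E\max\{-M,0\}=\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}\ge cN\sqrt T.$$
Apply the Paley–Zygmund inequality to $\max\{-M,0\}$. It shows that $M\le-cN\sqrt T$ with probability at least $c$. On this event, the final value of $\nu$ satisfies
$$\nu\le-\frac{c\tau N}{2\sqrt T}+\frac{\tau\sqrt N}2+\frac{4\tau^2N}T.$$
For $T$ above a constant, the last term is at most half the magnitude of the first. If also $T/N$ is below a small constant, then $\nu\le-10\sqrt N$.

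Under such a policy $X$ has mean $\nu$ and variance at most $N$. Chebyshev's inequality gives $\Pr[X\ge0]\le0.01$, and so $J(\pi^T)\le-0.98\gamma$. ∎

### A.2 Proof of Theorem 2

Let $w=\lfloor\sqrt N/20\rfloor$ and $\ell=\lfloor w/(20\sqrt R)\rfloor$. If the constant in $R\le cN$ is small enough, then $N$ is large and $\ell\ge1$. It follows that
$$\sqrt N\le21w,\qquad\ell\le w/20,\qquad\ell\ge\sqrt{N/R}\,/840.$$

On the integers, define $\psi(j)=\ell^{-1/2}\cos(\varpi j/(2\ell))$ for $|j|\le\ell$, and $\psi(j)=0$ otherwise. Then $\psi^2$ is a symmetric probability distribution. The state $\omega=(\xi_k)_{|k|\le N+2}$ has independent entries with this distribution and is drawn afresh in each episode.

Let $\mathrm{clip}$ denote truncation to $[-w,w]$. The two tasks, indexed by $\sigma=\pm1$, have rewards
$$Q_\sigma(\omega,x)=\frac{\sigma\,\mathrm{clip}(X)+\xi_X}{w+\ell}\in[-1,1].$$
Their expected returns satisfy $J_-=-J_+$. Under the uniform policy, each value of $X$ has probability at most $N^{-1/2}$. At most $w$ possible values lie in $(-w,w)$, so $\Pr[|X|\ge w]\ge0.95$.

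*Part (a).* At the uniform policy, $\mathbb EQ^2\ge0.95(20/21)^2>0.86$. By symmetry, $\|\nabla_{\theta_i}J\|^2\le1/(2N)$. Hence
$$\mathrm{Var}(\hat g_0^i)\ge0.43-1/(2N)\ge0.4.$$
We also have $|Q_i^+-Q_i^-|\le4\ell/w$. By (1), $\|\hat g_{OB}^i\|^2\le2\ell^2/w^2\le1/(200R)$ at every policy.

*Part (b).* For $|j|<\ell$ we have $\psi(j-1)+\psi(j+1)=2\cos(\varpi/(2\ell))\psi(j)$, and $\psi$ vanishes elsewhere. Therefore
$$\|\psi(\cdot-1)-\psi\|^2=2-2\cos(\varpi/(2\ell))\le\varpi^2/(4\ell^2).$$
The affinity of two distributions $P,P'$ is $\sum\sqrt{PP'}=1-\frac12\|\sqrt P-\sqrt{P'}\|^2$. By the triangle inequality, two translates of $\psi^2$ at distance at most $4$ have affinity at least $1-2\varpi^2/\ell^2$.

Fix the joint action in an episode. Put $d_\pm=\mathrm{clip}(X\pm2)-\mathrm{clip}(X)$, so that $|d_\pm|\le2$. All observed differences are functions of the triple
$$(\xi_X,\ \xi_{X+2}+\sigma d_+,\ \xi_{X-2}+\sigma d_-),$$
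and these functions do not depend on $\sigma$. We may therefore give the learner the whole triple. Conditionally on the past and on $x$, its laws in the two tasks have affinity at least $1-4\varpi^2/\ell^2$.

The learner's own choices have the same conditional law in both tasks. By induction over episodes, the two laws of the full transcript have affinity $A\ge1-4\varpi^2T/\ell^2$. Their total variation distance is at most $\sqrt{1-A^2}\le9\sqrt T/\ell$. For the output policy $\hat\pi$, since $|J_+|\le1$,
$$\tfrac12\big(\mathbb E_+J_+(\hat\pi)+\mathbb E_-J_-(\hat\pi)\big)=\tfrac12\big(\mathbb E_+J_+(\hat\pi)-\mathbb E_-J_+(\hat\pi)\big)\le\frac{9\sqrt T}\ell\le C\sqrt{RT/N}.$$

*Part (c).* The baseline-free step gives $\mu_i=x_i\tanh(10Q)$. Suppose that $|X|\ge w$. Then $Q$ has the sign of $\sigma X$, and $|Q|\ge19/21>0.9$.

Let $X'$ be the sum of the actions under the new policy. Then $\sigma X'$ has mean at least $w\tanh9$ and standard deviation at most $\sqrt N/\cosh9\le0.006w$. Since $\mathrm{clip}$ is $1$-Lipschitz, the new return is at least $0.99w/(w+\ell)>0.94$. Thus
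$$\mathbb EJ\ge0.95\cdot0.94-0.05>0.8.$$

For the flow, we may take $\sigma=1$ by symmetry. All $\mu_i$ then share a value $\mu\ge0$. There are two cases.

- If $\mu\ge3/\sqrt N$, Chebyshev's inequality gives $\Pr[X<w]\le1/8$. Hence $J\ge\frac{20}{21}\cdot\frac34>\frac12$.
- If $\mu<3/\sqrt N$, the Berry–Esseen theorem gives $\Pr[|X-x_i|\le w-1]\ge c$. On this event $\mathbb E_\omega[Q_i^+-Q_i^-]=2/(w+\ell)\ge N^{-1/2}$, and elsewhere this quantity is nonnegative. Taking expectations in (1) and summing over agents gives $\|\nabla_\theta J\|^2\ge c$.

Along the flow, $\dot J=\|\nabla_\theta J\|^2$. So $J$ grows at rate at least $c$ until it reaches $1/2$. ∎

## B Proofs of the Upper Bounds

The entries of every gradient estimator lie in $[-2,2]$. For $\eta\le1/8$, either step therefore multiplies each probability by at least $e^{-8\eta}$. The flow does the same over time $\eta$. Put $q=\kappa e^{-8\tau}$, and let $\mathcal P$ be the convex set of policies whose probabilities are at least $q$. All policies in this appendix lie in $\mathcal P$.

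Let $\mathcal T_u$ be the space of tables for slot $u$ whose rows sum to zero. For $\Delta=(\Delta_u)_u$ with $\Delta_u\in\mathcal T_u$, and a set $S$ of slots, write $\Delta^S=\bigotimes_{u\in S}\Delta_u$. A dot denotes contraction of tensors.

Each slot is used once per episode, so $J$ is affine in each table. There are thus unique tensors $D_S(\pi)\in\bigotimes_{u\in S}\mathcal T_u$ with
$$J(\pi+\Delta)=\sum_SD_S(\pi)\cdot\Delta^S.$$
In particular, $D_\emptyset=J$. For any such family of tensors $Z=(Z_S)_S$, define
$$|Z|_k^2=\sum_{|S|=k}\|Z_S\|^2,\qquad\|Z\|_r^2=\sum_kr^k|Z|_k^2,\qquad(A_\Delta^{(j)}Z)_S=\sum_{\substack{|U|=j\\U\cap S=\emptyset}}Z_{S\cup U}\cdot\Delta^U.$$
Write $A_\Delta=A_\Delta^{(1)}$, which is linear in $\Delta$. Comparing coefficients gives
$$D(\pi+\Delta)=\sum_{j\ge0}A_\Delta^{(j)}D(\pi).\tag{6}$$
The Cauchy–Schwarz inequality gives
$$|A_\Delta^{(j)}Z|_k^2\le\binom{k+j}j\|\Delta\|^{2j}|Z|_{k+j}^2.\tag{7}$$

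**Lemma 1.** *Let $\zeta_u\in\mathcal T_u$ be martingale differences with conditional covariance at most $\lambda I$. For deterministic tensors $Z_U$, which may have additional uncontracted indices in a common space,*
$$\mathbb E\Big\|\sum_{|U|=j}Z_U\cdot\zeta^U\Big\|^2\le\lambda^j\sum_{|U|=j}\|Z_U\|^2.$$

*Proof of Lemma 1.* We use induction on $j$, the case $j=0$ being trivial. Group the sets $U$ by their last slot. The sum becomes $\sum_uB_u\cdot\zeta_u$, where
$$B_u=\sum_{\max U=u}Z_U\cdot\zeta^{U\setminus\{u\}}$$
depends only on earlier slots. The summands $B_u\cdot\zeta_u$ are orthogonal, and $\mathbb E\|B_u\cdot\zeta_u\|^2\le\lambda\,\mathbb E\|B_u\|^2$. Apply the induction hypothesis to each $B_u$. ∎

**Lemma 2.** *Let $\pi\in\mathcal P$, $r\le q/4$ and $j\ge0$. Let $W=F(\pi)\hat g_0$, for an episode drawn from $\pi$. Then*
$$\|A_\Delta^{(j)}D(\pi)\|_r^2\le2\Big(\frac{2\|\Delta\|^2}q\Big)^j,\qquad\mathbb E\|A_W^{(j)}D(\pi)\|_r^2\le2\Big(\frac{2H}q\Big)^j.$$

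The second bound is independent of $N$, although $\|W\|^2$ can be of order $N$.

*Proof of Lemma 2.* Define $\chi_u\in\mathcal T_u$ by $\chi_u\cdot\Delta_u=\Delta_u(h,a)/\pi_u(a|h)$, where $(h,a)$ is the pair realized in slot $u$. The $\chi_u$ are martingale differences, because the rows of $\Delta_u$ sum to zero. Their conditional covariance is at most $I/q$.

A change of measure gives $J(\pi+\Delta)=\mathbb E[G\prod_u(1+\chi_u\cdot\Delta_u)]$, so $D_S=\mathbb E[G\chi^S]$. By Lemma 1,
$$|D|_k^2=\mathbb E\Big[G\sum_{|S|=k}D_S\cdot\chi^S\Big]\le q^{-k/2}|D|_k.$$
Hence $|D|_k^2\le q^{-k}$. The first claim now follows from (7) and
$$\sum_kr^k\binom{k+j}jq^{-k-j}\le(2/q)^j\sum_k(2r/q)^k\le2(2/q)^j.\tag{8}$$

For the second claim, write $W_u=G_t\zeta_u$, where $u=(t,i)$ and $\zeta_u=F(\pi)s_u$. The $\zeta_u$ satisfy the hypothesis of Lemma 1 with $\lambda=1$. Classify the sets $U$ of size $j$ by the multiset of their time steps. There are at most $H^j$ classes. Within a class, the product of the multipliers $G_t$ is one common number in $[-1,1]$.

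Apply Cauchy–Schwarz across the classes, discard that common number, and use Lemma 1 within each class. This yields
$$\mathbb E\|(A_W^{(j)}D)_S\|^2\le H^j\sum_{\substack{|U|=j\\U\cap S=\emptyset}}\|D_{S\cup U}\|^2.$$
Sum over $S$ with weights $r^{|S|}$ and apply (8). ∎

### B.1 Proof of Theorem 3

*Step 1: regularity.* The derivative of $D$ in direction $\Delta$ is $A_\Delta D$. By Lemma 2, $D$ is bounded and $C$-Lipschitz on $\mathcal P$ in every norm $\|\cdot\|_r$ with $r\le q/4$.

The component of $\nabla_\theta J$ in slot $u$ is $FD_{\{u\}}$. The flow is therefore $\dot\pi=f(\pi)$, where $f_u=F^2D_{\{u\}}$ and $\|f\|\le1$. Both $F(p)$ and $F(p)^2$ are $3$-Lipschitz in $p$ in operator norm. Thus
$$\|f(\pi)-f(\pi')\|^2\le2|D(\pi)-D(\pi')|_1^2+18\sum_u\|\pi_u-\pi'_u\|^2\|D_{\{u\}}(\pi')\|^2.\tag{9}$$
The same bound holds for $\nabla_\theta J$. In particular, both vector fields are $C$-Lipschitz functions of $\pi\in\mathcal P$.

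*Step 2: one baseline-free update.* Let $\Lambda=1$ for the multiplicative step and $\Lambda=\sqrt N$ for the logit step. Write
$$\bar\pi^n=\bar\pi(n\eta),\qquad f_n=f(\pi^n),\qquad\bar f_n=f(\bar\pi^n).$$
Let $W_n=F(\pi^n)\hat g_0$, whose conditional mean is $f_n$. Then
$$\pi^{n+1}=\pi^n+\eta W_n+e_n,\qquad\bar\pi^{n+1}=\bar\pi^n+\eta\bar f_n+\bar e_n.\tag{10}$$
Step 1 gives $\|\bar e_n\|\le C\eta^2$. For the multiplicative step, $e_n=0$. The logit step changes one row per slot, so each slot of $e_n$ has norm at most $C\eta^2$. In both cases $\|e_n\|\le C\eta^2\Lambda$.

Put $Z_n=D(\pi^n)-D(\bar\pi^n)$. Equations (6) and (10) give
$$Z_{n+1}=Z_n+\eta A_{\bar f_n}Z_n+\eta A_{f_n-\bar f_n}D(\pi^n)+\eta A_{W_n-f_n}D(\pi^n)+\rho_n,\tag{11}$$
where $\mathbb E\|\rho_n\|_r^2\le C\eta^4\Lambda^2$ for $r\le q/4$. To verify this bound, remove $e_n$ and $\bar e_n$ using the Lipschitz property of $D$. Then bound the terms $j\ge2$ of (6) by Lemma 2. They form a geometric series in $L^2$ once $\eta\sqrt{2H/q}\le1/2$, which holds for $T\ge C$.

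By Lemma 2, each of the three terms multiplying $\eta$ in (11) has second moment at most $C$. The last of them has conditional mean zero.

*Step 3: shrinking norms.* Define
$$r_n=\frac q4(1+\eta)^{-n},\qquad z_n=\mathbb E\|Z_n\|_{r_n}^2,\qquad d_n=\max_u\mathbb E\|\pi_u^n-\bar\pi_u^n\|^2.$$
For $n\le T$ we have $r_n\ge qe^{-\tau}/4$. Apply (9) with the deterministic policy $\pi'=\bar\pi^n$, and recall that $|D|_1^2\le1/q$. This gives
$$\mathbb E\|f_n-\bar f_n\|^2\le C(z_n+d_n).\tag{12}$$

Set $r=r_{n+1}$. By (7) and $\|\bar f_n\|\le1$,
$$2\langle Z_n,A_{\bar f_n}Z_n\rangle_r\le2\sum_kr^k\sqrt{k+1}\,|Z_n|_k|Z_n|_{k+1}\le r^{-1}\|Z_n\|_r^2+\sum_kkr^k|Z_n|_k^2.$$
Since $r^k(1+\eta k)\le r_n^k$, the change of norm absorbs the last sum:
$$\|Z_n\|_r^2+2\eta\langle Z_n,A_{\bar f_n}Z_n\rangle_r\le(1+C\eta)\|Z_n\|_{r_n}^2.$$
Lemma 2 and (12) also give
$$2\,\mathbb E\langle Z_n,A_{f_n-\bar f_n}D(\pi^n)\rangle_r\le C(z_n+d_n).$$
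Now take the expected squared norm of (11). Separate $\rho_n$ by the inequality $\|a+\rho\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|\rho\|^2$. We obtain
$$z_{n+1}\le z_n+C\eta(z_n+d_n)+C\eta^2+C\eta^3\Lambda^2.$$

Next, subtract the two equations in (10) within a single slot. There, $W_n-f_n$ is bounded by $C$ and has conditional mean zero, and both remainders are at most $C\eta^2$. Squaring and using (12) gives
$$d_{n+1}\le d_n+C\eta(z_n+d_n)+C\eta^2.$$
Since $z_0=d_0=0$ and $\eta T=\tau$, the discrete Gronwall inequality yields $z_T\le C(\eta+\eta^2\Lambda^2)$. The component of $Z_T$ at $S=\emptyset$ is $J(\pi^T)-J(\bar\pi(\tau))$. This proves the first two bounds.

*Step 4: updates with a baseline.* The multiplicative step is an Euler step for $f$ in the variable $\pi$. The logit step is an Euler step for $\nabla_\theta J$ in the variable $\theta$. In each case the noise has conditional mean zero and variance at most $V$. The vector field is bounded and $C$-Lipschitz, by Step 1 and the Lipschitz property of the softmax.

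Let $E_n$ be the mean squared distance from the flow in the relevant variable. Then
$$E_{n+1}\le(1+C\eta)E_n+C\eta^2(1+V),$$
so $E_T\le C(1+V)/T$. Since $J$ is $C$-Lipschitz, the third bound follows. Finally, $|Q-b_i|\le2$ and $\|s_u\|^2\le2$ give $\|\hat g_b\|^2\le8NH$. ∎

## C Proof of Corollary 1

All four upper bounds follow from Theorem 3 and Markov's inequality.

For the optimal baseline, apply Theorem 2 with $R=1$ and $N-1$ acting agents. If $\varepsilon$ is small enough, part (c) and the definition of $T^*$ require $\mathbb EJ(\pi^T)$ to exceed a positive constant in both tasks. Part (b) then forces $T=\Omega(N)$.

It remains to prove the lower bound for the baseline-free logit step. Take $N$ agents with binary actions and no state. Start every agent at $\vartheta_i=2\tau+1$, which the choice of $\kappa$ allows. Let $\nu^n$ be the value of $\nu$ after $n$ episodes. The reward is $+1$ if $X\ge\nu^0$ and $-1$ otherwise. By the central limit theorem, $J(\bar\pi(\tau))\ge J(\pi^0)=o(1)$ as $N\to\infty$.

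Each update changes $\vartheta_i$ by $\eta Qy_i$, so $\vartheta_i$ stays in $[1,4\tau+1]$. On this interval the second derivative in (3) is at most $-c$, and $(Qy_i)^2\ge c$. Taylor's theorem gives
$$\nu^T-\nu^0\le\frac\eta2\sum_{n<T}Y_0^n-c\eta^2NT.$$
Since $\mathbb E|Y_0^n|\le\sqrt N$, the first term is at most $\tau\sqrt N$ with probability at least $1/2$. The second term equals $-c\tau^2N/T$.

If $T/\sqrt N$ is below a small constant, then $\nu^T\le\nu^0-10\sqrt N$ with probability at least $1/2$. On this event, Chebyshev's inequality gives $J(\pi^T)\le-0.98$. Hence $T^*(N)=\Omega(\sqrt N)$. ∎
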